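# Isotonic Rules based on Data Splitting and the Exact Limits of Strong Optimality in High-dimensional Imbalanced Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one of two classes supplies few training observations, a classifier should be judged by its error in each class. Mojiri, Khalili and Zeinal Hamadani call a rule asymptotically-strong optimal if both errors are asymptotically equivalent to the Bayes error. They prove this property for a hard-thresholding rule under sparsity and minimum-signal conditions. We replace these by a condition that is necessary and sufficient at each parameter sequence. For independent normal features with unknown variances, the best relative error of any rule that ignores the labels and units of the features has exact order $W_n+\Delta/\sqrt{n_2}$. Here $n_2$ is the minority sample size, $\Delta$ is the Mahalanobis distance, and $W_n$ measures how badly the $t$-statistics rank the features. One rule, based on data splitting and isotonic regression, attains this order without tuning. It can be optimal with almost $n_2^2$ active features, whereas the plug-in rule with known support requires $o(n_2)$. For correlated features we also weaken the known conditions and prove a partial converse.

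## 1. Introduction

Linear discriminant analysis (LDA) breaks down when the dimension $p$ is much larger than the sample size (Bickel and Levina, 2004). The usual remedy is to assume that only $s$ features matter (Fan and Fan, 2008; Shao et al., 2011). Cai and Zhang (2019) found the minimax rate of the average excess error over sparse classes. Their theory assumes class sizes $n_1\asymp n_2$ and $\Delta^2s\log p=o(n_2)$.

If $n_2$ is much smaller than $n_1$, the average error can hide poor performance in the minority class (Bak and Jensen, 2016). Mojiri, Khalili and Zeinal Hamadani (2022), henceforth MKH, therefore ask that each class error, divided by the Bayes error, tend to one. For a diagonal covariance, their Theorem 3.1 establishes this for a multiple-splitting hard-thresholding rule, Msplit-HR. Writing $d_0$ for the smallest nonzero absolute mean difference, its hypotheses entail
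$$\log p=o(n_2d_0^2),\qquad s\Delta^2=o(n_2),\qquad \Delta^2\sqrt{\log p/n_1}=o(1).\tag{1.1}$$
Their Theorem 3.2 is an analogue for correlated features.

Empirical Bayes classifiers adapt to more than sparsity (Greenshtein and Park, 2009; Dicker and Zhao, 2016), and Ouyang and Liang (2017) give sufficient conditions for their optimality. For estimating normal means with known variance, Jiang and Zhang (2009) bound the regret against the best coordinatewise rule. Greenshtein and Ritov (2009) and Liang and Han (2025) compare that rule with the best permutation-invariant one. These results do not determine when the two class errors can match a Bayes error that may be exponentially small.

In this paper we answer that question for a diagonal covariance. We assume only that $\log p=o(n_1)$ and that $\Delta$ is bounded away from zero. Theorem 3.1 gives the optimal rate at each parameter sequence, together with one rule that always attains it. The lower bound covers nonlinear rules, and rules that know the effect sizes up to order and sign. Under the first condition in (1.1), the other two can be replaced by $s+\Delta^2=o(n_2)$. For equal effects of order $\sqrt{\log p/n_2}$ with a large enough constant, the exact range is $s\log p=o(n_2^2)$.

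Several ingredients have earlier sources. Regression of held-out observations on the remaining ones appears in Ignatiadis et al. (2023), and monotone fits of a shrinkage rule in Barbehenn and Zhao (2022). Our treatment of the isotonic fit by step functions follows Chatterjee et al. (2015) and Bellec (2018). The link between distance to monotonicity and matchings comes from property testing (Berman et al., 2014). Lemma A.3 adapts the rearrangement argument of Eaton (1967). Comparing a set with a half-space through its Gaussian barycentre is also a known device; see Eldan (2015).

Section 2 sets up the problem and states the lower bound. Section 3 presents the rule and the main theorems. Section 4 compares them with existing guarantees, and Section 5 concludes. All proofs are in Appendices A–C.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\circ$ is the entrywise product, $e_j$ is the $j$-th basis vector, $[p]=\{1,\dots,p\}$, and $x_-=\max(-x,0)$. The vector $x_J$ agrees with $x$ on $J$ and vanishes elsewhere. The standard normal density and distribution function are $\varphi$ and $\Phi$. The positive constants $C,C'$ may change from line to line. "With high probability" means with probability tending to one. Throughout, $r_n$ is a positive deterministic sequence with $r_n\to0$.

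## 2. The LDA

### 2.1 Overview

The training data $\mathcal D_n$ consist of $n_k$ independent observations from $N_p(\mu_k,\Sigma)$, $k=1,2$. Put $\theta=(\mu_1,\mu_2,\Sigma)$ and
$$\mu_d=\mu_2-\mu_1,\quad \mu_0=\frac{\mu_1+\mu_2}2,\quad \beta=\Sigma^{-1}\mu_d,\quad \Delta^2=\beta^\top\mu_d,\quad n=n_1+n_2,\quad m=\frac{n_1n_2}{n}.$$
The Bayes rule chooses Class 2 when $\delta^{\rm opt}(x)=\beta^\top(x-\mu_0)>0$. Both of its misclassification rates (MCRs) equal $\Pi^{\rm opt}=\Phi(-\Delta/2)$.

We let $n_2,p\to\infty$ with $n_2\le n_1$, so that $n_2/2\le m\le n_2$. This includes the imbalanced case $n_2=o(n_1)$. We assume that $\Delta$ is bounded away from zero; when $\Delta\to0$, tossing a coin is already optimal in the sense below.

A rule $\mathcal T(x;\mathcal D_n,U)\in\{1,2\}$ may use an independent random element $U$. Let $\Pi_k^{\mathcal T}$ be its MCR in Class $k$ given $(\mathcal D_n,U)$, and let
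$$R_n=\max_{k=1,2}\big|\Pi_k^{\mathcal T}/\Pi^{\rm opt}-1\big|.$$
Let $\theta^+$ be obtained from $\theta$ by adding $\mu_d/(\Delta\sqrt{n_2})$ to $\mu_2$. This moves the minority mean by one standard error.

**Definition 1.** A rule has *rate* $r_n$ at $\theta$ if $R_n=O_p(r_n)$. It has *stable rate* $r_n$ if it has rate $r_n$ at both $\theta$ and $\theta^+$. As in MKH, it is *asymptotically-strong optimal* if $R_n\to0$ in probability.

**Definition 2.** Let $\mathcal G$ be the group of maps $x\mapsto P(b\circ x+d)$, where $P$ is a signed permutation, $b$ has positive entries and $d\in\mathbb R^p$. A rule is *invariant* if $\mathcal T(gx;g\mathcal D_n,U)=\mathcal T(x;\mathcal D_n,U)$ for all $g\in\mathcal G$.

Independence rules that threshold $t$-statistics are invariant, including the diagonal version of Msplit-HR. A bound at a single parameter needs some such restriction, since a rule could otherwise simply equal the Bayes rule there.

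### 2.2 Impact of the ranking of features and the minority class size

Let $J\subset[p]$, and let the numbers $|v_j|$, $j\in J$, be distinct and nonzero. Define the closed convex cone
$$\mathcal C_J(v)=\{c:\ c=c_J,\ \ c_jv_j\ge0,\ \ |c_i|\ge|c_j|\text{ whenever }|v_i|>|v_j|,\ \ i,j\in J\}.$$
It consists of the vectors with the same signs and ordering as $v$, and it contains every hard-thresholded version of $v_J$. For a target vector $a$, put
$$W_J(a,v)=\min_{c\in\mathcal C_J(v)}\|a_J-c\|^2 .$$
This quantity increases with $J$. We omit $J$ when $J=[p]$.

Suppose that $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$. Let $a_j=\mu_{dj}/\sigma_j$, so that $\|a\|=\Delta$. Let $t_j=\sqrt m\,\hat\mu_{dj}/\hat\sigma_j$ be the usual pooled two-sample $t$-statistic. The *ranking loss* is
$$W_n=W(a,t).$$
Conditions (C1)–(C3) below are collected in Appendix A; (C1) is $\log p=o(n_1)$.

**Theorem 2.1.**

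*(a) For any $\Sigma$, if some rule has stable rate $r_n$, then $\Delta/\sqrt{n_2}=O(r_n)$.*

*(b) Let $\Sigma$ be diagonal, and assume (C1) and $\Delta/\sqrt{n_2}=O(r_n)$. If some invariant rule has rate $r_n$ at $\theta$, then $W_n=O_p(r_n)$.*

**Remark 2.1.** Part (b) also holds for a non-invariant rule that has rate $r_n$ uniformly over $\{g\theta:g\in\mathcal G\}$.

## 3. Proposed Method: Msplit isotonic rule (Msplit-IR)

Msplit-HR selects features on one part of the data and estimates a separate coefficient for each on the other part. We keep this division of labour from MKH, but use the first part to rank the features. The second part only has to estimate a monotone sequence, which takes far fewer observations.

### 3.1 Msplit-IR under a diagonal $\Sigma$

Let $\Psi(x)=\Pr(|T|>x)$, where $T$ has Student's distribution with $n-2$ degrees of freedom. Define $\tau$ by $\Psi(\tau)=1/p$, and put $h=1/\log n_2$.

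**Algorithm 1.**

1. If $\log p\le\log^5n_2$, set $\mathcal S=[p]$ and $L=\lceil\log(pn_2)\rceil$. Otherwise set $\mathcal S=\{j:|t_j|>\tau+h\}$ and $L=\lceil\log n_2\rceil$.
2. Divide each class into $L$ folds whose sizes differ by at most one. Let $\tilde\sigma_j^2$ be the variance pooled within the $2L$ resulting cells, with $n-2L$ degrees of freedom.
3. For each $\ell\le L$, compute the mean difference $\hat\mu_d^{(\ell)}$ and the midpoint $\hat\mu_0^{(\ell)}$ from fold $\ell$. Compute the mean difference $\hat\mu_d^{(-\ell)}$ from the other folds. Put $y_j^{(\ell)}=\hat\mu^{(\ell)}_{dj}/\tilde\sigma_j$ and $v_j^{(\ell)}=\hat\mu^{(-\ell)}_{dj}/\tilde\sigma_j$.
4. Let $\hat a^{(\ell)}$ be the Euclidean projection of $y^{(\ell)}$ onto $\mathcal C_{\mathcal S}(v^{(\ell)})$.
5. Assign $x$ to Class 2 if
$$\delta(x)=\frac1L\sum_{\ell=1}^L\sum_{j=1}^p\hat a_j^{(\ell)}\,\frac{x_j-\hat\mu_{0j}^{(\ell)}}{\tilde\sigma_j}>0 .$$

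The rule is invariant. Step 4 is a sort followed by a nonnegative isotonic regression, so the total cost is $O(np+Lp\log p)$.

For the analysis, let $A=[p]$ in the first case of Step 1, and let $A=\{j:\sqrt m|a_j|>\tau/4\}$ in the second. The next lemma shows that neither screening nor withholding a fold changes the attainable rate.

**Lemma 3.1.** *Assume (C1) and $W_n+\Delta/\sqrt{n_2}=O_p(r_n)$. Then*

*(a) $\Pr(\mathcal S\subset A)\to1$ and $\|a_{\mathcal S^c}\|^2=O_p(r_n)$;*

*(b) $L^{-1}\sum_\ell W_A(a,v^{(\ell)})=O_p(r_n)$.*

**Theorem 3.1.** *Let $\Sigma$ be diagonal and assume (C1).*

*(a) The following statements are equivalent:*

- *(i) some invariant rule has stable rate $r_n$;*
- *(ii) $W_n+\Delta/\sqrt{n_2}=O_p(r_n)$;*
- *(iii) Msplit-IR has stable rate $r_n$.*

*When they hold, the MCRs of Msplit-IR satisfy*
$$\Pi_k=\Phi\Big(-\tfrac12\Delta\{1+O_p(r_n/\Delta^2)\}\Big),\qquad k=1,2.$$

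*(b) Msplit-IR is asymptotically-strong optimal at $\theta$ and $\theta^+$ if and only if*
$$W_n\overset{p}{\longrightarrow}0\quad\text{and}\quad\Delta^2=o(n_2).$$
*If this condition fails, no invariant rule is asymptotically-strong optimal at both parameters.*

The theorem assumes no sparsity, no minimum signal strength and no bounds on the variances. Msplit-IR uses exactly the same sample as its competitors.

### 3.2 Msplit-IR under a general $\Sigma$

**Algorithm 2.** Split each class into one half and two quarters.

1. Use the half to screen the features, obtaining $J\subset[p]$. The choice $J=[p]$ is allowed.
2. Use the first quarter to compute the LDA direction $v=\hat\Sigma_{JJ}^{-1}\hat\mu_{dJ}$, where $\hat\Sigma$ is the unbiased pooled covariance matrix.
3. Recompute $\hat\mu_d,\hat\mu_0,\hat\Sigma$ on the last quarter. Let $\hat w$ minimize $\frac12w^\top\hat\Sigma w-w^\top\hat\mu_d$ over $\mathcal C_J(v)$.
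4. Assign $x$ to Class 2 if $\hat w^\top(x-\hat\mu_0)>0$.

The relevant ranking loss is now that of $\beta$ in white noise. With $Z\sim N_p(0,I)$, put
$$V(\lambda)=W(\beta,\beta+\lambda Z),\qquad \lambda_n^2=\frac1{n_2}+\frac{\Delta^2}{n_1}.$$

**Theorem 3.2.** *Assume (C2). There is a constant $C_1$, depending only on $c_0$, for which the following hold.*

*(a) Suppose that $J$ satisfies the screening condition (C3) with size bound $q$, and that*
$$\Delta/\sqrt{n_2}+\Delta^2n_1^{-2/3}\log^2n_2=O(r_n).\tag{3.1}$$
*If $q\lambda_n^2=O(r_n)$, or if $V(\lambda)=O_p(r_n)$ for some sequence $\lambda\ge C_1\lambda_n$, then Algorithm 2 has rate $r_n$ at $\theta$.*

*(b) Suppose that some rule has rate $r_n$ uniformly over the parameters $(\mu_1,\mu_1+\Sigma P\beta,\Sigma)$, where $P$ ranges over the signed permutations. The rule may know $\mu_1$ and $\Sigma$. Then $V\big((2c_0n_2)^{-1/2}\big)=O_p(r_n)$.*

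Consider the heavily imbalanced case in which $n_2\Delta^2=O(n_1)$, $p=o(n_1)$ and $\log p=O(\log n_2)$. We may then take $J=[p]$, and (3.1) reduces to the necessary condition of Theorem 2.1(a). The conditions on $V$ in (a) and (b) differ only by a constant factor in the noise level.

## 4. Comparison with existing high-dimensional variants of LDA

We first bound the ranking loss. When these bounds are used in Theorem 3.1, the term $\Delta^2/n$ is absorbed by $\Delta/\sqrt{n_2}$.

**Proposition 4.1.** *Let $\Sigma$ be diagonal and assume (C1).*

*(a) If $I=\{j:|a_j|>18\sqrt{\log p/n_2}\}$, then $W_n=O_p(|I|/n_2+\|a_{I^c}\|^2+\Delta^2/n)$.*

*(b) If $a$ has $s$ nonzero entries, then $W_n=O_p(s\log(ep/s)/n_2+\Delta^2/n)$.*

*(c) Suppose that $\max_j|a_j|\le1$ and that distinct values among $0,|a_1|,\dots,|a_p|$ differ by at least $C_2\sqrt{\log p/n_2}$, for a sufficiently large absolute constant $C_2$. Then $\Pr(W_n=0)\to1$.*

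Under the hypotheses of Theorem 3.1 of MKH, the set $I$ is eventually the support of $a$. Hence Msplit-IR is asymptotically-strong optimal as soon as $s+\Delta^2=o(n_2)$. Their relative error bound improves as follows:
$$\Delta\sqrt{\frac s{n_2}}+\Delta^2\sqrt{\frac{\log p}{n_1}}\qquad\text{becomes}\qquad\frac s{n_2}+\frac{\Delta}{\sqrt{n_2}}.$$
For effects of constant size, (1.1) forces $s=o(\sqrt{n_2})$, while we allow $s=o(n_2)$. Part (b) gives the usual sparse term without any minimum-signal condition.

For general $\Sigma$, Lemma 3.2 of MKH supplies the screening step, with $q$ equal to their $m_{\max}$. Their Theorem 3.2 then requires $q\Delta^2=o(n_2)$ and $q\Delta^2\sqrt{\log p/n_1}=o(1)$. Theorem 3.2(a) needs only the weaker conditions
$$q+\Delta^2=o(n_2),\qquad q\Delta^2+\Delta^3\log^3n_2=o(n_1).$$
It also permits $q\gg n_2$. For example, $V(\lambda)=0$ with high probability when the distinct values among $0,|\beta_1|,\dots,|\beta_p|$ are at least $3\lambda\sqrt{\log p}$ apart.

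Part (c) reaches beyond the range of sparse minimax theory. For $s$ effects of common size $C_2\sqrt{\log p/n_2}\le1$, the condition in Theorem 3.1(b) is exactly $s\log p=o(n_2^2)$. The criterion also yields sharp constants.

**Proposition 4.2.** *Fix $1<\kappa_1<\min(2,\kappa_2)$ and $\rho>0$. Let $\Sigma$ be diagonal and $p=\lfloor n_2^{\kappa_2}\rfloor$. Let $a$ have $s=\lfloor n_2^{\kappa_1}\rfloor$ nonzero entries, each of absolute value $\sqrt{2\rho\log n_2/m}$. Then Msplit-IR is asymptotically-strong optimal if*
$$\sqrt\rho>\sqrt{\kappa_1-1}+\sqrt{\kappa_2-1}.$$
*Under the reverse strict inequality, no invariant rule is.*

**Remark 4.1.** Better feature selection alone cannot reach this range. Even with known support and variances, a linear rule whose direction is the plug-in estimate on the support is not asymptotically-strong optimal unless $s=o(n_2)$, whatever its intercept.

## 5. Conclusion

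For independent normal features there are exactly two obstacles to strong optimality. The $t$-statistics may rank the features badly, and the minority sample may be too small to locate the Bayes boundary. Msplit-IR attains the rate that these obstacles allow at each parameter sequence.

For correlated features our answer is less complete. The upper bound relies on screening when $p$ is large, and the lower bound does not capture the cost of estimating $\Sigma$. All results here are asymptotic, and we have not examined finite-sample performance.

## Appendix A. Technical Lemmas

**Technical Conditions:**

- **(C1)** $\log p=o(n_1)$.
- **(C2)** The eigenvalues of $\Sigma$ lie in $[c_0^{-1},c_0]$ for a constant $c_0$.
- **(C3)** With high probability, $J$ contains the support of $\beta$ and $|J|\le q$. Here $q$ is deterministic, $q=o(n_1)$ and $\log q=O(\log n_2)$.

**Lemma A.1.** *Suppose that $0\le Y_n'\le Y_n$ and $E(Y_n'\mid Y_n)\ge\gamma Y_n$ for a constant $\gamma>0$. If $Y_n'=O_p(r_n)$, then $Y_n=O_p(r_n)$.*

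**Proof.** The assumptions give $\Pr(Y_n'\ge\gamma Y_n/2\mid Y_n)\ge\gamma/2$. Hence $\Pr(Y_n>x)\le(2/\gamma)\Pr(Y_n'>\gamma x/2)$. ∎

A *contrast* is a vector $\pm e_j$ or $\pm e_i\pm e_j$ with $i\ne j$. Note that $c\in\mathcal C(v)$ exactly when $\alpha^\top c\ge0$ for every contrast $\alpha$ with $\alpha^\top v>0$. A *matching* for $v$ in $J$ is a family of contrasts with disjoint supports in $J$, each satisfying $\alpha^\top v>0$. Give $\alpha$ the weight $(\alpha^\top a)_-^2$, and let $F_J(v)$ be the largest total weight of a matching.

**Lemma A.2.** $F_J(v)/2\le W_J(a,v)\le2F_J(v)$.

**Proof.** If $c\in\mathcal C_J(v)$ and $\alpha$ belongs to a matching, then $(\alpha^\top a)_-\le|\alpha^\top(a-c)|$. Squaring, applying Cauchy–Schwarz and summing gives the first inequality.

For the second, apply a signed permutation so that $J=[q]$ and $v_1>\dots>v_q>0$. Give the set $\{j\}$ the size $(a_j)_-$, and give $\{i,j\}$ with $i<j$ the size $(a_i-a_j)_-$. Repeatedly remove a singleton or pair of largest size from the remaining indices. Let $d_j$ be the size of the set removed with $j$. The removed sets form a matching, so $\sum_jd_j^2\le2F_J(v)$.

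The greedy choice ensures that $a_j+d_j\ge0$ and that $a_j-a_i\le\max(d_i,d_j)$ for $i<j$. Thus $c_j=\min_{i\le j}(a_i+d_i)$ is nonnegative and nonincreasing, and $|c_j-a_j|\le d_j$. ∎

**Lemma A.3.** *Under $\Pr_b$, let the $v_j$ be independent. Suppose that either $v_j\sim N(b_j,\lambda^2)$, or $v_j$ is noncentral $t$ with common degrees of freedom and noncentrality $\kappa b_j$, where $\kappa>0$. Then, for every randomized estimator $\hat a(v)$ and every $x\ge0$,*
$$\operatorname{ave}_P\ \Pr\nolimits_{Pa}(\|\hat a-Pa\|^2\le x)\le\Pr\nolimits_a(W(a,v)\le x),$$
*where the average is over signed permutations.*

**Proof.** Let $f_b$ be the density of $v$. Fix a contrast $\alpha$ with $\alpha^\top v>0$, and let $\varrho$ be the reflection in $\alpha^\perp$. It is a signed permutation. Both univariate families have monotone likelihood ratio (Kruskal, 1954, for the noncentral $t$). Their densities are also unchanged when parameter and argument both change sign. Consequently $f_b(v)\ge f_{\varrho b}(v)$ whenever $\alpha^\top b\ge0$.

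Put $\Lambda(c)=\sum_Pf_{Pa}(v)\mathbf 1\{\|c-Pa\|^2\le x\}$. If $\alpha^\top c\ge0$, pairing $P$ with $\varrho P$ gives
$$\Lambda(c)-\Lambda(\varrho c)=\sum_{P:\,\alpha^\top Pa>0}\{f_{Pa}(v)-f_{\varrho Pa}(v)\}\big[\mathbf 1\{\|c-Pa\|^2\le x\}-\mathbf 1\{\|c-\varrho Pa\|^2\le x\}\big]\ge0.$$
So reflecting a point to the side of $v$ cannot decrease $\Lambda$. Each such reflection strictly increases the inner product with $v$, and hence finitely many of them bring any point into $\mathcal C(v)$. It follows that, for every $c$,
$$\Lambda(c)\le\sum_Pf_{Pa}(v)\mathbf 1\{W(Pa,v)\le x\}.$$
Integrate over the randomization and over $v$, and use $W(Pa,Pv)=W(a,v)$. ∎

**Lemma A.4.** *Let $Y\sim N_p(0,I)$, $\|u\|=1$ and $H=\{y:u^\top y>\omega\}$. For a Borel set $B$, put $\varepsilon^2=E[|u^\top Y-\omega|\mathbf 1_{B\triangle H}(Y)]$. Then*
$$\|E[Y\mathbf 1_B(Y)]-\varphi(\omega)u\|\le\varepsilon^2+2(1+|\omega|)\varepsilon .$$

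**Proof.** We may assume $\varepsilon>0$. Put $X=|u^\top Y-\omega|$, so that $\Pr(X\le x)\le x$. If $\zeta\ge0$ is independent of $X$ and $E\zeta^2=1$, then
$$E[\zeta\mathbf 1_{B\triangle H}]\le\varepsilon^{-1}E[X\mathbf 1_{B\triangle H}]+E[\zeta\mathbf 1\{X\le\varepsilon\zeta\}]\le2\varepsilon.$$
Now $E[Y\mathbf 1_H]=\varphi(\omega)u$. Taking $\zeta=|f^\top Y|$ for unit vectors $f\perp u$ bounds the error orthogonal to $u$ by $2\varepsilon$. Taking $\zeta=1$ bounds the error along $u$ by $\varepsilon^2+2|\omega|\varepsilon$. ∎

**Lemma A.5.**

*(a) Let $B$ be the region that a rule assigns to Class 2. Put $H=\{\delta^{\rm opt}>0\}$ and $Q=N_p(\mu_0,\Sigma)$. Then $\int_{B\triangle H}|\delta^{\rm opt}|\,dQ\le2R_n/\Delta$.*

*(b) Suppose that a rule has discriminant $w^\top(x-\mu_0)-b$, with $\|\Sigma^{1/2}(w-\beta)\|^2+|b|=O_p(r_n)$. Then $\Pi_k=\Phi(-\Delta/2+O_p(r_n/\Delta))$ and $R_n=O_p(r_n)$.*

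**Proof.** (a) The class densities relative to $Q$ are $\exp(-\Delta^2/8\mp\delta^{\rm opt}/2)$. Therefore
$$2R_n\Pi^{\rm opt}\ge\Pi_1+\Pi_2-2\Pi^{\rm opt}=e^{-\Delta^2/8}\int_{B\triangle H}2\sinh(|\delta^{\rm opt}|/2)\,dQ.$$
Use $\sinh x\ge x$ and $\Pi^{\rm opt}\le e^{-\Delta^2/8}/\Delta$.

(b) Let $\psi$ be the angle between $\Sigma^{1/2}w$ and $\Sigma^{1/2}\beta$. Then
$$\Pi_k=\Phi\big(-\tfrac12\Delta\cos\psi+(-1)^kb/\|\Sigma^{1/2}w\|\big).\tag{A.1}$$
With high probability $\psi$ is acute and $\|\Sigma^{1/2}w\|\ge\Delta/2$. In that case $1-\cos\psi\le\sin^2\psi\le\|\Sigma^{1/2}(w-\beta)\|^2/\Delta^2$. This gives the first claim. The second follows from $0<(\log\Phi)'(x)\le|x|+1$. ∎

For the last lemma, order a set $A$ by the values $|v_j|$. A *block* is a unit vector $|I|^{-1/2}\sum_{j\in I}\mathrm{sign}(v_j)e_j$, where $I$ is an interval in this order. There are at most $|A|^2$ blocks. Let $\|\xi\|_v$ be the maximum of $|f^\top\xi|$ over blocks $f$.

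**Lemma A.6.** *Let $0<\epsilon\le1$. There are $K\le C\epsilon^{-1}\log(e|A|/\epsilon)$ and $c\in\mathcal C_A(v)$, determined by $a$, $v$ and $\epsilon$, such that:*

*(a) $\|c\|\le\|a\|$ and $\|c-a_A\|^2\le2W_A(a,v)+4\epsilon^2\|a\|^2$;*

*(b) if $J\subset A$, $|A\setminus J|=k$, $b\in\mathcal C_J(v)$ and $u=b-c_J$, then for all $\xi$,*
$$|u^\top\xi|\le\{2(K+2k)\log(e|A|)\}^{1/2}\,\|\xi\|_v\,\|u\|.$$

**Proof.** The projection of $a_A$ onto $\mathcal C_A(v)$ has norm at most $\|a\|$. Set to zero its entries of magnitude below $\epsilon\|a\|/\sqrt{|A|}$. Round the other magnitudes down to the grid $\{\|a\|(1+\epsilon)^{-i}:i\ge0\}$. The squared change is at most $2\epsilon^2\|a\|^2$, and at most $K$ magnitudes remain. This defines $c$ and proves (a).

For (b), change signs so that all $v_j>0$. Cut $A$ at the jumps of $c$ and on both sides of each omitted index. This gives at most $K+2k$ intervals, and $u$ is monotone on each. Cut each interval once more where $u$ changes sign.

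On one of the resulting intervals, list the magnitudes as $u_1\ge\dots\ge u_l\ge u_{l+1}=0$. Summation by parts bounds its contribution to $|u^\top\xi|$ by
$$\|\xi\|_v\sum_i(u_i-u_{i+1})\sqrt i\le\|\xi\|_v\sum_i\frac{u_i}{\sqrt i}\le\|\xi\|_v\Big\{\log(e|A|)\sum_iu_i^2\Big\}^{1/2}.$$
Sum over the intervals using Cauchy–Schwarz. ∎

## Appendix B. Proofs of the main results

In the diagonal case, invariance lets us take $\sigma_j=1$. Then $\beta=a$ and
$$t_j=(\sqrt m\,a_j+z_j)/\hat\sigma_j,$$
where the $z_j$ are standard normal. The $z_j$, the $\hat\sigma_j$ and the grand means $\bar X_j$ are mutually independent. By (C1) and chi-square tail bounds, all $\hat\sigma_j$ and $\tilde\sigma_j$ lie in $[1/2,2]$ with high probability. Taking expectations gives
$$\sum_ja_j^2\{(\hat\sigma_j-1)^2+(\tilde\sigma_j-1)^2\}=O_p(\Delta^2/n).\tag{B.1}$$
We also use the elementary inequality
$$\Phi(-x-y)\le e^{-xy}\Phi(-x),\qquad x,y\ge0.\tag{B.2}$$

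**Proof of Theorem 2.1.** **(a)** The log-likelihood ratio of $\theta^+$ to $\theta$ is $N(-1/2,1)$ under $\theta$, so the two sequences are mutually contiguous. They share $\mu_1$ and $\Sigma$, so $\Pi_1^{\mathcal T}$ is the same function of $(\mathcal D_n,U)$ for both. The Mahalanobis distance at $\theta^+$ is $\Delta^+=\Delta+n_2^{-1/2}$.

Thus, under $\theta$, both $\Pi_1^{\mathcal T}/\Phi(-\Delta/2)$ and $\Pi_1^{\mathcal T}/\Phi(-\Delta^+/2)$ are $1+O_p(r_n)$. By (B.2), the second is at least $\exp\{\Delta/(4\sqrt{n_2})\}$ times the first. The claim follows.

**(b)** We use an auxiliary point $x^0$ to turn the classifier into an estimator of $a$. The law of $x^0$ depends on $\theta$, but we arrange that a fixed fraction of its coordinates carry almost no extra information.

*Step 1: the auxiliary point.* Let $G_j=\{1/2\le\hat\sigma_j\le2,\ |\bar X_j-E\bar X_j|\le1\}$ and $G=\bigcap_jG_j$. By (C1), $\Pr(G)\to1$. Since $\hat\mu_{0j}=\bar X_j+\frac{n_1-n_2}{2n}\hat\mu_{dj}$, on $G_j$ every point of
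$$I_j=[\hat\mu_{0j}-\hat\sigma_j,\ \hat\mu_{0j}+\hat\sigma_j]$$
is within $3+|z_j|/(2\sqrt m)$ of $\mu_{0j}$. The density of $N(\mu_{0j},1-\hat\sigma_j^2/8)$ on $I_j$ is therefore at least
$$\pi_j=\exp\{-19-z_j^2/(2m)\}.$$
As $I_j$ has length at least one, this normal law is a mixture of the uniform law on $I_j$, with weight $\pi_j$, and a residual law.

Given the data, proceed independently for each $j$. With probability $\pi_j$, put $j$ in a set $J$ and draw $x_j^0$ uniformly from $I_j$. Otherwise draw $x_j^0$ from the residual law on $G_j$, and set $x^0_j=0$ off $G_j$. On $G$, the $x_j^0$ are then conditionally independent $N(\mu_{0j},1-\hat\sigma_j^2/8)$ variables. So, for an independent $Y\sim N_p(0,I)$, the point $x(Y)=x^0+\hat\sigma\circ Y/\sqrt8$ has conditional law $Q$.

*Step 2: an estimator.* Define
$$\Gamma=E_Y\big[Y\,\mathbf 1\{\mathcal T(x(Y);\mathcal D_n,U)=2\}\big],\qquad\hat a=\Delta\,\Gamma/\|\Gamma\|,$$
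with $\hat a=0$ if $\Gamma=0$. We have $\delta^{\rm opt}(x(y))=\|a\circ\hat\sigma\|(u^\top y-\omega)/\sqrt8$, where
$$u=\frac{a\circ\hat\sigma}{\|a\circ\hat\sigma\|},\qquad\omega=-\frac{\sqrt8\,\delta^{\rm opt}(x^0)}{\|a\circ\hat\sigma\|}.$$
On $G$ we have $\|a\circ\hat\sigma\|\ge\Delta/2$, and $\delta^{\rm opt}(x^0)$ is conditionally centred normal with variance at most $\Delta^2$. Hence $\omega=O_p(1)$.

Apply Lemma A.4 in the variable $y$. By Lemma A.5(a), $E(\varepsilon^2\mid\mathcal D_n,U)\le CR_n/\Delta^2$ on $G$. So $\|\Gamma-\varphi(\omega)u\|=O_p(\sqrt{r_n}/\Delta)$, while $1/\varphi(\omega)=O_p(1)$. Also, $\|\Delta u-a\|\le2\|a\circ\hat\sigma-a\|=O_p(r_n)$ by (B.1). It follows that
$$\|\hat a-a\|^2=O_p(r_n).\tag{B.3}$$

*Step 3: conditioning on $J$.* Let $N_j\in\mathbb R^n$ be the $j$-th column of the data after subtracting $x_j^0$ and dividing by $\hat\sigma_j$. By invariance of $\mathcal T$, the estimator $\hat a$ is a function of $(N_1,\dots,N_p,U)$. This function commutes with signed permutations of the columns.

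The indices enter $J$ independently, each with probability $e^{-19}\sqrt{m/(m+1)}$. Given $J$, the columns remain independent. For $j\in J$, the conditioning changes only the law of $z_j$, which becomes $N(0,m/(m+1))$. Thus $t_j^*=t_j\sqrt{(m+1)/m}$ is noncentral $t$ with $n-2$ degrees of freedom and noncentrality $\sqrt{m+1}\,a_j$.

For $j\in J$, the entry of $N_j$ for an observation $i$ of Class $k$ is
$$E_{ij}+(-1)^kt_j/(2\sqrt m)-\upsilon_j.$$
Here $(E_{ij})_i$ is the standardized residual vector and $\upsilon_j$ is uniform on $[-1,1]$. These two are independent of $t_j$, and their joint law is symmetric and does not depend on $j$.

So, given $J$, the vector $\hat a_J$ is a randomized estimator based on $t_J^*$ whose distribution commutes with signed permutations of $J$. All terms of the average in Lemma A.3 are then equal. That lemma and (B.3) give $W_J(a,t^*)=O_p(r_n)$.

Complete $t^*$ by independent variables with the corresponding noncentral $t$ laws for $j\notin J$. The full vector $t^*$ is independent of $J$. Each member of an optimal matching for $t^*$ is supported in $J$ with conditional probability bounded away from zero. Lemmas A.1 and A.2 therefore give $W(a,t^*)=O_p(r_n)$.

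Finally, comparing the normal numerators shows that the laws of $t^*$ and $t$ are within $(\sqrt{m+1}-\sqrt m)\Delta\to0$ in total variation. ∎

**Proof of Lemma 3.1.** For large $n$ we have $m\Delta^2\le n_2^2$.

**(a)** Only the case $\log p>\log^5n_2$ needs proof. Since $1/p=\Psi(\tau)\ge\Phi(-2\tau)$, we have $\tau^2\ge C'\log p$. Hence $\tau h/\log n_2\to\infty$. Conditioning on the denominator of $T$ and using (B.2) gives
$$\Psi(x+y)\le e^{-xy/4}\Psi(x)+e^{-C'n},\qquad x,y\ge0.$$
By (C1), it follows that for large $n$,
$$p\Psi(\tau+h/2)\to0,\qquad p\Psi(\tau-h)\ge2n_2^3.\tag{B.4}$$

Suppose that all $\hat\sigma_j\ge1/2$. An index with $\sqrt m|a_j|\le h/4$ can be selected only if $|z_j|/\hat\sigma_j>\tau+h/2$. By (B.4), with high probability no such index is selected. At most $16m\Delta^2/h^2\le n_2^3$ other indices lie outside $A$. Each of them can be selected only if $|z_j|>\tau/4$. Since $n_2^3e^{-\tau^2/32}\to0$, we obtain $\Pr(\mathcal S\subset A)\to1$.

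Let $B=\{j:\sqrt m|a_j|>1\}$, so that $|B|\le n_2^2$. We have
$$\sum_{j\notin B}a_j^2\mathbf 1\{a_jt_j<0\}\le W_n.$$
Each indicator with $a_j\ne0$ has mean at least $\Phi(-1)$. Lemma A.1 gives $\|a_{B^c}\|^2=O(r_n)$.

Next, $\Pr(|t_j|>x)\ge\Psi(x)$ for every $j$. By (B.4) and Chebyshev's inequality, with high probability at least $n_2^3$ of the $|t_j|$ exceed $\tau-h$. The projection $c^*$ of $a$ onto $\mathcal C(t)$ has norm at most $\Delta$. On this event, $|c_j^*|\le\Delta n_2^{-3/2}\le|a_j|/2$ whenever $j\in B$ and $|t_j|\le\tau-h$. Hence, with high probability,
$$\sum_{j\in B}a_j^2\mathbf 1\{|t_j|\le\tau-h\}\le4W_n.\tag{B.5}$$

Let $H_j=\{|t_j|\le\tau+h,\ |z_j|\le\log n_2,\ \hat\sigma_j\le2\}$. Fix $\hat\sigma_j\le2$, and move the values of $t_j$ with $\tau-h<|t_j|\le\tau+h$ towards zero by $2h$. This changes $z_j$ by at most $4h$. On $H_j$ it changes the normal density by a bounded factor. Therefore $\Pr(H_j)\le C\Pr(|t_j|\le\tau-h)$.

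Retain each term of $\sum_{j\in B}a_j^2\mathbf 1_{H_j}$ independently with probability $1/C$. By independence across $j$, the retained sum is stochastically smaller than the sum in (B.5). Lemma A.1 gives $\sum_{j\in B}a_j^2\mathbf 1_{H_j}=O_p(r_n)$. With high probability, $|z_j|\le\log n_2$ and $\hat\sigma_j\le2$ for all $j\in B$, and this sum then equals $\|a_{B\setminus\mathcal S}\|^2$.

**(b)** In both cases of Algorithm 1, $|A|\le e^{2L}$ and $\log n_2\le L\le2\log^5n_2$ for large $n$. Write
$$\sqrt m\,v_j^{(\ell)}=(\sqrt m\,a_j+\kappa_\ell z_{j\ell})/\tilde\sigma_j.$$
Here $z_{j\ell}$ is standard normal and independent of $\tilde\sigma_j$, and $1\le\kappa_\ell^2\le1+C/L$. Let
$$G_{j\ell}=\{|z_{j\ell}|\le3\sqrt L,\ |\tilde\sigma_j^2-1|\le L^{-1/2}\}.$$
By a union bound, the intersection $G'$ of these events over $j\in A$ and $\ell\le L$ has high probability.

Put $\tilde a_j=a_j/\tilde\sigma_j$. On $G'$ we have $|v_j^{(\ell)}-\tilde a_j|\le C\sqrt{L/m}$. So the weight of a contrast with $\alpha^\top v^{(\ell)}>0$ is at most
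$$\{\alpha^\top(v^{(\ell)}-a)\}^2\le d+4\sum_{j:\,\alpha_j\ne0}(\tilde a_j-a_j)^2,\qquad d=CL/m.$$
Define $\bar F$ as $F$, but with each weight truncated at $d$. Then on $G'$,
$$F_A(v^{(\ell)})\le\bar F_A(v^{(\ell)})+4\|\tilde a-a\|^2.\tag{B.6}$$

We first bound $E\bar F_A(t)$. Deleting an index $j$ lowers $\bar F_A(t)$ by at most the truncated weight of the contrast that contains $j$ in an optimal matching. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives
$$\operatorname{Var}\bar F_A(t)\le\sum_{j\in A}E\{\bar F_A(t)-\bar F_{A\setminus\{j\}}(t)\}^2\le2d\,E\bar F_A(t).$$
If $E\bar F_A(t)\ge16d$, then $\bar F_A(t)$ is at least half its mean with probability at least $1/2$. Since $\bar F_A(t)\le2W_n=O_p(r_n)$ and $d=O(r_n)$, we conclude that $E\bar F_A(t)=O(r_n)$.

We now transfer this bound to $v^{(\ell)}$. The density of $\chi_\nu^2/\nu$ is
$$C_\nu x^{-1}\exp\{-\tfrac\nu2(x-1-\log x)\},\qquad C_\nu\sim\sqrt{\nu/(4\pi)}.$$
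On the range allowed by $G_{j\ell}$, the density of $(\kappa_\ell z_{j\ell},\tilde\sigma_j^2)$ is therefore at most a constant times that of $(z_j,\hat\sigma_j^2)$.

Let $v'$ have independent coordinates, with $v_j'$ distributed as $\sqrt m\,v_j^{(\ell)}$ given $G_{j\ell}$. For a constant $\gamma>0$, the law of $t_j$ dominates $\gamma$ times the law of $v_j'$. So $t$ can be coupled to agree with $v'$ on a random subset of $A$ that is independent of $v'$ and contains each index independently with probability $\gamma$. Keeping the contrasts supported in that subset gives
$$E\bar F_A(t)\ge\gamma^2E\bar F_A(v')\ge\gamma^2E[\bar F_A(v^{(\ell)})\mathbf 1_{G'}].$$
Average over $\ell$, and apply Markov's inequality, (B.1), (B.6) and Lemma A.2. ∎

**Proof of Theorem 3.1.** **(a)** Statement (iii) implies (i) because Msplit-IR is invariant, and (i) implies (ii) by Theorem 2.1.

Assume (ii). Passing to $\theta^+$ multiplies $a$ by a scalar $1+o(1)$ and preserves $O_p$ statements, by contiguity. So (ii) also holds at $\theta^+$, and it is enough to prove the rate at $\theta$.

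Apply Lemma A.6 to each $v^{(\ell)}$ with $\epsilon=(m\Delta^2)^{-1/3}$. This gives vectors $c^{(\ell)}$ and $K\le CL/\epsilon$. We have
$$\epsilon^2\Delta^2+L^3K/m\le CL^4(\Delta/m)^{2/3}=o(\Delta/\sqrt{n_2}).$$
Define
$$\Lambda_\ell=\|c^{(\ell)}-a_A\|^2+\|\tilde a-a\|^2+\|a_{\mathcal S^c}\|^2+L^3K/m.$$
By Lemma 3.1 and (B.1), $L^{-1}\sum_\ell\Lambda_\ell=O_p(r_n)$.

Put $\xi^{(\ell)}=y^{(\ell)}-\tilde a$ and $\zeta_j^{(\ell)}=(\hat\mu_{0j}^{(\ell)}-\mu_{0j})/\tilde\sigma_j$. Condition on $v^{(\ell)}$ and $\tilde\sigma$, with all $\tilde\sigma_j\ge1/2$. Then $c^{(\ell)}$ and the blocks are fixed. Each of $\xi^{(\ell)}$ and $\zeta^{(\ell)}$ is centred normal with covariance at most $(CL/m)I$.

Let $D=CL/\sqrt m$ with $C$ large. A union bound shows that with high probability, for all $\ell$ simultaneously,
$$\|\xi\|_v\le D,\qquad\|\zeta\|_v\le D,\qquad|(c-a_A)^\top\zeta|\le D\|c-a_A\|.$$
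Here and below we drop the superscript $(\ell)$. We work on this event intersected with $\{\mathcal S\subset A\}$. The next estimates are deterministic, so it does not matter that $\mathcal S$ depends on fold $\ell$.

Let $M=A\setminus\mathcal S$ and $k=|M|$. In the first case of Algorithm 1, $k=0$. In the second, $a_j^2\ge\tau^2/(16m)\ge L^3/m$ on $A$. In either case $kL^3/m\le\|a_M\|^2\le\Lambda_\ell$.

Put $u=\hat a-c_{\mathcal S}$. Lemma A.6(b) gives
$$|u^\top\xi|+|u^\top\zeta|\le C\{L^3(K+k)/m\}^{1/2}\|u\|\le C\Lambda_\ell^{1/2}\|u\|.$$
Since $c_{\mathcal S}\in\mathcal C_{\mathcal S}(v)$, the projection inequality yields
$$\|u\|^2\le u^\top(y-c_{\mathcal S})=u^\top(\tilde a_A-c)+u^\top\xi.$$
Hence $\|u\|^2\le C\Lambda_\ell$, and so $\|\hat a-a\|^2\le C\Lambda_\ell$.

Next, $\hat a-a_A=(c-a_A)-c_M+u$. We have $\|c_M\|\le\|a_M\|+\|c-a_A\|$. Since signed singletons are blocks, $|c_M^\top\zeta|\le D\sqrt k\,\|c_M\|$. Therefore
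$$|(\hat a-a_A)^\top\zeta|\le D\|c-a_A\|+D\sqrt k\,\|c_M\|+C\Lambda_\ell^{1/2}\|u\|\le C\Lambda_\ell.$$

Now write $\delta(x)=w^\top(x-\mu_0)-b$, where
$$w_j=\frac1L\sum_\ell\frac{\hat a_j^{(\ell)}}{\tilde\sigma_j},\qquad b=\frac1L\sum_\ell\hat a^{(\ell)\top}\zeta^{(\ell)}.$$
The bounds above give $\|w-a\|^2=O_p(r_n)$ and $b=L^{-1}\sum_\ell a_A^\top\zeta^{(\ell)}+O_p(r_n)$. Given $\tilde\sigma$, the $\zeta^{(\ell)}$ are independent across folds. The last average is thus centred normal with variance at most $C\Delta^2/m$. Hence $b=O_p(r_n)$, and Lemma A.5(b) completes the proof.

**(b)** Every $o_p(1)$ sequence is $O_p(r_n)$ for some $r_n\to0$, so (b) follows from (a). ∎

**Proof of Theorem 3.2.** **(a)** Condition on a set $J$ as in (C3), and restrict all vectors and matrices to $J$. This does not change $\beta$ or $\Delta$, and it preserves (C2).

We use two standard facts about a Wishart matrix $\Omega$ with identity scale, $\nu\asymp n_1$ degrees of freedom and dimension $o(n_1)$. First, $\|\Omega/\nu-I\|\to0$ in probability (Vershynin, 2018, Theorem 4.6.1). Second, if $\Omega$ is partitioned after its first coordinate, then $\Omega_{22}^{-1}\Omega_{21}\sim N(0,\Omega_{22}^{-1})$ given $\Omega_{22}$ (Muirhead, 1982, Theorem 3.2.10).

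*The ranking.* In the first quarter, put $y=\Sigma^{-1/2}\hat\mu_d$ and $\Omega=\nu\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$. These are independent. In an orthonormal basis starting with $y/\|y\|$, block inversion shows that $\Omega^{-1}y$ is a positive multiple of $y-\|y\|(0,\Omega_{22}^{-1}\Omega_{21})$. After a positive rescaling, which leaves its cone unchanged,
$$v=\beta+\xi_1+\xi_2,\qquad\xi_1=\Sigma^{-1}(\hat\mu_d-\mu_d).$$
The vector $\xi_1$ is centred normal with covariance at most $(C/n_2)I$. Given $\mathcal F=\sigma(\xi_1,\Omega_{22})$, the vector $\xi_2$ is centred normal with covariance at most $c_0\|y\|^2\|\Omega_{22}^{-1}\|I$.

With high probability, $\|y\|^2\le2\Delta^2+Cn_1/n_2$ and $\|\Omega_{22}^{-1}\|\le C/n_1$. This event is $\mathcal F$-measurable, and we set $\xi_2=0$ off it. The two covariances then sum to at most $C_1^2\lambda_n^2I$. In particular,
$$W_J(\beta,v)\le\|v-\beta\|^2=O_p(q\lambda_n^2).$$

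Suppose instead that $V(\lambda)=O_p(r_n)$. Given $(\mathcal F,\xi_2)$, draw a centred normal $\xi_3$ such that the three covariances sum to $\lambda^2I$. Then $\xi_2+\xi_3$ is normal and independent of $\xi_1$, so $v+\xi_3\sim N(\beta,\lambda^2I)$. Hence $W_J(\beta,v+\xi_3)=O_p(r_n)$. Each contrast with $\alpha^\top v>0$ satisfies $\alpha^\top(v+\xi_3)>0$ with conditional probability at least $1/2$. Apply Lemmas A.1 and A.2 to an optimal matching for $v$.

Under either hypothesis, we conclude that $W_J(\beta,v)=O_p(r_n)$.

*The fit.* Apply Lemma A.6 with $a=\beta$, $A=J$ and $\epsilon=(\lambda_n/\Delta)^{2/3}\log n_2$. This gives $c$ with $\|c\|\le C\Delta$, and $K\le C\epsilon^{-1}\log n_2$. In the last quarter, put
$$\xi=\hat\mu_d-\mu_d-(\hat\Sigma-\Sigma)c,\qquad\zeta=\hat\mu_0-\mu_0.$$
Condition on $v$. For a fixed unit vector $f$, the variable $f^\top(\hat\Sigma-\Sigma)c$ is distributed as an average of order $n_1$ independent centred variables, each with sub-exponential norm at most $C\Delta$. Bernstein's inequality, normal tail bounds and a union bound over at most $q^2$ blocks give
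$$\|\xi\|_v+\|\zeta\|_v\le C\lambda_n\sqrt{\log n_2}$$
with high probability.

Put $u=\hat w-c$. Lemma A.6(b) gives $|u^\top\xi|+|u^\top\zeta|\le\eta\|u\|$, where $\eta^2=CK\lambda_n^2\log^2n_2$. By (3.1),
$$\eta^2+\epsilon^2\Delta^2\le C\Delta^{2/3}\lambda_n^{4/3}\log^2n_2=O(r_n).$$
The optimality condition for $\hat w$ yields
$$u^\top\hat\Sigma u\le u^\top(\hat\mu_d-\hat\Sigma c)=u^\top\Sigma(\beta-c)+u^\top\xi.$$
With high probability the left side is at least $\|u\|^2/(2c_0)$. Hence $\|u\|^2$ and $\|\hat w-\beta\|^2$ are $O_p(r_n)$. Finally,
$$|\hat w^\top\zeta|\le|c^\top\zeta|+\eta\|u\|=O_p(\Delta/\sqrt{n_2})+O_p(r_n).$$
Lemma A.5(b) applies.

**(b)** Let the true direction be $\beta'=P\beta$, with midpoint $\mu_0'$ and distance $\Delta'$. By (C2), $\Delta'\asymp\|\beta\|\asymp\Delta$. Draw an independent $x^0\sim N_p(\mu_0',\Sigma/2)$, and put $x(y)=x^0+(\Sigma/2)^{1/2}y$. Define $\Gamma$ as in the proof of Theorem 2.1(b).

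Now $u=\Sigma^{1/2}\beta'/\Delta'$ and $\omega\sim N(0,1)$. Lemmas A.4 and A.5(a) give $\|\Gamma-\varphi(\omega)u\|=O_p(\sqrt{r_n}/\Delta)$. Consequently
$$\hat\beta=\|\beta\|\,\frac{\Sigma^{-1/2}\Gamma}{\|\Sigma^{-1/2}\Gamma\|}\qquad\text{satisfies}\qquad\|\hat\beta-\beta'\|^2=O_p(r_n),$$
uniformly in $P$.

With $\mu_1$ and $\Sigma$ known, $(\mathcal D_n,x^0)$ has a sufficient statistic with law $N_p(\beta',\Sigma^{-1}/(n_2+1/2))$. This covariance is at least $(2c_0n_2)^{-1}I$. So the statistic, and then $\hat\beta$, can be simulated from $\beta'+(2c_0n_2)^{-1/2}Z$ without knowing $P$. Lemma A.3 gives the result. ∎

## Appendix C. Remaining Proofs

**Proof of the claim in Remark 2.1.** This is the Hunt–Stein argument. Let $g_{\mathcal D}\in\mathcal G$ be the almost surely unique map that gives the data zero grand means, unit pooled variances and $t_1>\dots>t_p>0$.

Draw $g\in\mathcal G$ with independent components: $P$ is uniform, each $\log b_j$ is uniform on $[-N,N]$, and each $d_j$ is uniform on $[-e^{2N},e^{2N}]$. Put $g'=gg_{\mathcal D}$. The rule $\mathcal T(g'x;g'\mathcal D_n,U)$ is invariant. Its MCRs at $\theta$ are those of $\mathcal T$ at $g'\theta$ with data $g'\mathcal D_n$.

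For each fixed $g_0$, the total variation distance between the laws of $gg_0$ and $g$ tends to zero as $N\to\infty$. By dominated convergence, we can choose $N=N_n$ so that the laws of $(\mathcal D_n,g')$ and $(\mathcal D_n,g)$ are within $1/n$. The uniform bound for $\mathcal T$ then gives the invariant rule rate $r_n$ at $\theta$. ∎

**Proof of Proposition 4.1.** Put $x=\sqrt{2\log p}$. With high probability, $\max_j|z_j|\le x$ and $\max_j|\hat\sigma_j-1|\le C\sqrt{\log p/n}\le1/2$. On this event,
$$|t_j/\sqrt m-a_j|\le2|z_j|/\sqrt m+2|a_j|\,|\hat\sigma_j-1|.\tag{C.1}$$

(a) Let $c_j=m^{-1/2}t_j\mathbf 1\{|t_j|>4x\}$, so that $c\in\mathcal C(t)$. Every $j\in I$ has $\sqrt m|a_j|>9x$ and is retained. By (C.1) and (B.1), these indices contribute $O_p(|I|/m+\Delta^2/n)$ to $\|c-a\|^2$. Any retained index has $\sqrt m|a_j|>x$, and hence $|c_j|\le4|a_j|$. So the indices outside $I$ contribute at most $25\|a_{I^c}\|^2$.

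(b) A matching has at most $s$ members of positive weight, and each weight is at most $\{\alpha^\top(t/\sqrt m-a)\}^2$. By Lemma A.2,
$$W_n\le4\max_{|J|\le2s}\|(t/\sqrt m-a)_J\|^2.$$
A union bound with chi-square tails gives $\max_{|J|\le2s}\|z_J\|^2=O_p(s\log(ep/s))$. Now use (C.1) and (B.1).

(c) By (C.1), $\max_j|t_j/\sqrt m-a_j|\le C\sqrt{\log p/n_2}$. If $C_2>2C$, this implies $a\in\mathcal C(t)$. ∎

**Proof of Proposition 4.2.** Here (C1) holds, $\Delta\to\infty$ and $\Delta^2=o(n_2)$. By Theorems 2.1(b) and 3.1, it suffices to decide whether $W_n\to0$ in probability.

Let $a_*$ be the common effect size, and fix $0<y<\sqrt\rho$. Put $x=y\sqrt{2\log n_2}$. Let $N_0$ count the null indices with $|t_j|>x$, and let $N_1$ count the active indices with $\mathrm{sign}(a_j)t_j\le x$. Then
$$\tfrac12a_*^2\min(N_0,N_1)\le W_n\le4a_*^2(N_0+N_1).$$
For the upper bound, take $c_j=a_*\,\mathrm{sign}(t_j)\mathbf 1\{|t_j|>x\}$. For the lower bound, use Lemma A.2. An index counted by $N_1$ forms a contrast of weight $a_*^2$ on its own if its sign is wrong. Otherwise it forms one with any index counted by $N_0$.

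Since $\max_j|\hat\sigma_j-1|\to0$ in probability, normal tail bounds show that, with high probability, $N_0$ and $N_1$ lie between binomial variables with means of the respective forms
$$n_2^{\kappa_2-y^2+o(1)}\qquad\text{and}\qquad n_2^{\kappa_1-(\sqrt\rho-y)^2+o(1)}.$$
Choose $y=\sqrt\rho\,\sqrt{\kappa_2-1}/(\sqrt{\kappa_1-1}+\sqrt{\kappa_2-1})$. Both exponents are below one under the stated inequality, and both are above one under its reverse. Since $a_*^2=n_2^{-1+o(1)}$, Markov's inequality gives $W_n\to0$ in the first case. Chebyshev's inequality gives $W_n\to\infty$ in the second. ∎

**Proof of the claim in Remark 4.1.** On the support, the direction is $a+z/\sqrt m$. Its component along $a$ is $\Delta+O_p(m^{-1/2})$, and its squared orthogonal component is distributed as $\chi^2_{s-1}/m$. Along a subsequence with $s\ge C'n_2$, the quantity $\Delta^2(1-\cos\psi)$ is therefore bounded away from zero with high probability. By (A.1), $\max_k\Pi_k\ge\Phi(-\frac12\Delta\cos\psi)$. So $\max_k\Pi_k/\Pi^{\rm opt}$ stays bounded away from one. ∎
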